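# Variable KM algorithms without summability: rotation is the only obstruction for tame families in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the variable Krasnosel'skiĭ-Mann algorithm $x_{n+1}=(1-\beta_n)x_n+\beta_nT_{t_n}x_n$ in a finite-dimensional normed space. The norm and the convergent family $\{T_t\}$ of nonexpansive mappings are assumed to be definable in an o-minimal structure, for instance semialgebraic. The parameters need only satisfy $t_n\uparrow\infty$ and $\limsup\beta_n<1$, and the perturbations may vanish arbitrarily slowly. We prove that a bounded sequence of iterates either converges or has a cluster set carrying a flow of isometries without rest points. Hence bounded sequences always converge for polyhedral norms, and a strictly convex space has this property exactly when it contains no Euclidean plane. In Euclidean spaces we exclude rotation for algorithms built from projections, convex gradient steps and contractions. For definable perturbations and bounded iterates, this removes the summability conditions needed for convergence of perturbed CQ algorithms.

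**MSC:** 47H09; 47H20; 47J25; 03C64

**Keywords:** variable Krasnosel'skiĭ-Mann algorithm; split feasibility problems; nonsummable perturbations; o-minimal structures; nonlinear semigroups

## 1 Introduction

Given nonempty closed convex sets $C$, $Q$ in two Hilbert spaces and a bounded linear operator $A$, the *split feasibility problem* (SFP) of Censor and Elfving [1] asks for

$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1.1}$$

Byrne's CQ algorithm [2] iterates the mapping $P_C(I-\gamma A^*(I-P_Q)A)$, where $0<\gamma<2/\|A\|^2$. When only approximations $C_n$, $Q_n$ of the sets are available, one uses

$$x_{n+1}=(1-\beta_n)x_n+\beta_nV_nx_n,\qquad V_n=P_{C_n}\bigl(I-\gamma A^*(I-P_{Q_n})A\bigr). \tag{1.2}$$

Put $d_\rho(C,C')=\sup_{\|x\|\le\rho}\|P_Cx-P_{C'}x\|$. The convergence theorems of Yang and Zhao [3] and Xu [4] for (1.2) assume

(C0) $\sum_n\beta_n\bigl(d_\rho(C_n,C)+d_\rho(Q_n,Q)\bigr)<\infty$ for every $\rho>0$.

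Latif, Sahu and Ansari [5] set out to weaken (C0) and to admit anchoring mappings other than contractions. They introduced the variable KM-like algorithm

$$x_{n+1}=(1-\beta_n)x_n+\beta_nP_C\bigl[\alpha_nf_nx_n+(1-\alpha_n)V_nx_n\bigr] \tag{1.3}$$

and needed summability for only one radius $\rho$. Summability itself is still a severe requirement. It fails already for the system $Ax=b$ when the error in $b$ at step $n$ has size $1/n$.

The underlying question concerns an arbitrary fixed point problem $x=Tx$. Suppose that nonexpansive mappings converge to $T$, but not summably. What can prevent the variable KM algorithm from converging?

Several partial answers are known. Attouch, Cabot and Czarnecki [6] treat nonautonomous monotone flows under a weaker integrability condition. For slowly vanishing convex regularization, Cabot [7] and Solodov [8] show that the distance to a solution set tends to zero, and convergence to a single point is obtained in [7] under a further rate condition. Another approach follows a path of uniquely determined equilibria of bounded variation [9, 10]. Bolte, Gaubert and Vigeral [11] obtain such paths for stochastic games from o-minimality. This approach needs enough contraction to erase the initial point. Recent results for vanishing smoothing parameters [12, 13] use Kurdyka-Łojasiewicz inequalities, and so need a descent function.

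We assume no contraction, descent function or rate. Instead, the approximating mappings are taken from a one-parameter family $\{T_t\}$ that is *tame*, that is, definable in an o-minimal structure and convergent as $t\to\infty$. Families described by polynomials, exponentials, logarithms, maxima and projections are definable. The parameter may increase in any manner. We show that, in finite dimensions, a bounded KM sequence can then fail to converge only by rotating.

Section 2 collects the tools. Section 3 proves this alternative and applies it to non-Euclidean norms and to split feasibility problems. Section 4 contains examples. For tame families, definable norms and bounded iterates, the contributions are as follows.

(i) If $\limsup\beta_n<1$, the iterates converge, or their cluster set carries a flow of isometries without rest points (Theorem 3.3).

(ii) For polyhedral norms the second case never occurs. For strictly convex norms it can occur exactly when the space contains a Euclidean plane (Theorems 3.4 and 3.6). We also extend to variable mappings the asymptotic periodicity theorem for polyhedral norms [14, 15].

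(iii) In Euclidean spaces, (1.2), (1.3) and their multiple-sets versions converge with no summability condition (Corollaries 3.11 and 3.12).

(iv) The anchoring mapping may be a convex gradient step instead of a contraction, and the whole sequence still converges (Theorem 3.10).

The passage to a limiting flow follows the pattern of the ODE method [16], and isometric dynamics on limit sets of autonomous contraction semigroups is classical [17]. The new difficulty is that no time scale is given in advance, and a tame family may have a continuum of them. We find the right scale by a packing argument, in which each additional scale costs one dimension.

Unlike [4, 5], we do not treat infinite-dimensional spaces. For norms that are neither polyhedral nor strictly convex, we prove (i) but give no geometric classification.

## 2 Preliminaries

Throughout, $X=(\mathbb R^d,\|\cdot\|)$, the set $C\subset X$ is nonempty, closed and convex, and $F(T)$ is the fixed point set of $T$. A *Euclidean plane* in $X$ is a two-dimensional subspace on which the norm comes from an inner product.

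We fix an o-minimal structure on the real field and assume that **the norm is definable** in it. The semialgebraic sets form such a structure, and so does $\mathbb R_{\exp}$, in which all $\ell_p$ norms are definable. We use the following facts [18].

(O1) Anything described by a first-order formula in definable objects is definable. This includes suprema, limits and distance functions.

(O2) A definable real function of $t$ is $C^1$ and monotone for large $t$. In particular, a bounded definable curve converges as $t\to\infty$, and a tail of it has finite length.

(O3) A definable family of nonempty sets has a definable selection.

All conditions on functions of $t$ are required only for large $t$.

**Definition 2.1** A *tame family* on $C$ is a family of nonexpansive mappings $T_t:C\to C$ such that $(t,x)\mapsto T_tx$ is definable and $T_t$ converges pointwise to a mapping $T$ as $t\to\infty$. A *schedule* is any nondecreasing sequence $t_n\to\infty$. A *gauge* is a positive definable function of $t$.

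The convergence $T_t\to T$ is uniform on bounded sets, by equicontinuity. Schedules are not required to be definable.

The first lemma is close to the length estimates for tame sweeping processes in [19].

**Lemma 2.2** *Let $B\subset X$ be nonempty, bounded and definable. Let $g_t:B\to\mathbb R$ be a definable, uniformly bounded family of $L$-Lipschitz functions. Then, for every schedule,*

$$\sum_n\sup_{x\in B}|g_{t_{n+1}}(x)-g_{t_n}(x)|<\infty .$$

*Proof* Put

$$\ell(t,x)=\limsup_{s\to t}\frac{|g_s(x)-g_t(x)|}{|s-t|},\qquad \ell(t)=\sup_{x\in B}\ell(t,x)\in[0,\infty].$$

Choose a definable curve $p(t)\in B$ with $\ell(t,p(t))\ge\min\{1,\ell(t)/2\}$, and let $h(t)=g_t(p(t))$. By (O2), the function $k=|h'|+L\|p'\|$ is continuous and integrable near infinity. Being definable, it tends to zero. Since

$$|g_s(p(t))-g_t(p(t))|\le L\|p(s)-p(t)\|+|h(s)-h(t)|,$$

we have $\ell(t,p(t))\le k(t)$. Hence $\ell(t)\le2k(t)$ for large $t$. It follows that $\sup_B|g_t-g_s|\le2\int_s^tk$ for large $s\le t$. $\square$

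For $\theta>0$, write

$$[a,b]_\theta=\frac{\|a+\theta b\|-\|a\|}{\theta},\qquad [a,b]=\lim_{\theta\downarrow0}[a,b]_\theta .$$

An operator $\mathcal M\subset X\times X$ is *accretive* if $\|z-z'\|\le\|z-z'+\lambda(w-w')\|$ for all $(z,w),(z',w')\in\mathcal M$ and $\lambda>0$. The next lemma is standard. Part (c) is due to Goebel and Kirk [20].

**Lemma 2.3** *Let $T:C\to C$ be nonexpansive and $G=I-T$.*

(a) *For $\beta\in[0,1]$, the mapping $U=I-\beta G$ is a nonexpansive self-mapping of $C$, and $\|GUx\|\le\|Gx\|$.*

(b) *$G$ is accretive. For $p\in C$ and $\lambda\ge0$, the equation $z+\lambda Gz=p$ has a unique solution $z\in C$, which depends continuously on $\lambda$.*

(c) *If $y_{k+1}=y_k-\beta_kGy_k$ with $\beta_k\in[0,1)$, then for $n<m$,*

$$\Bigl(1+\sum_{k=n}^{m-1}\beta_k\Bigr)\|Gy_n\|\le\|Ty_m-y_n\|+\frac{\|Gy_n\|-\|Gy_m\|}{\prod_{k=n}^{m-1}(1-\beta_k)} .$$

**Lemma 2.4** (Crandall and Liggett [21], Bénilan [22]) *Let $\mathcal M$ be accretive, let $D$ be the closure of its domain, and suppose that $D\subset\operatorname{ran}(I+\lambda\mathcal M)$ for all $\lambda>0$. Then $S(s)p=\lim_k(I+\frac sk\mathcal M)^{-k}p$ defines a continuous semigroup of nonexpansive mappings of $D$. For $p\in D$, the curve $u=S(\cdot)p$ is the only continuous curve in $D$ with $u(0)=p$ and*

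$$\|u(b)-z\|-\|u(a)-z\|\le\int_a^b[u(s)-z,-w]\,ds\quad\text{for all }a\le b,\ (z,w)\in\mathcal M. \tag{2.1}$$

**Lemma 2.5** (a) [14, 15] *If the norm is polyhedral, there is an integer $N\ge1$, depending only on the norm, such that $\{U^{kN}x\}_k$ converges whenever $U$ is a nonexpansive self-mapping of a compact subset of $X$ containing $x$.*

(b) [23] *If $X$ is strictly convex and has no 1-complemented Euclidean plane, then every bounded orbit of a nonexpansive mapping $U:X\to X$ converges to a periodic orbit.*

We also use the classical fact that a nonexpansive mapping of a compact metric space onto itself is an isometry. If $U$ is such an isometry and $U^{kN}x\to\xi$, then $\|x-\xi\|=\|U^{kN}x-\xi\|\to0$. Hence $U^Nx=x$.

## 3 Convergence analysis of the variable KM algorithm

Let $\{T_t\}$ be a tame family on $C$ with limit $T$, and put $G_t=I-T_t$. Let $\{t_n\}$ be a schedule. We consider sequences in $C$ satisfying

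$$x_{n+1}=(1-\beta_n)x_n+\beta_nT_{t_n}x_n+e_n,\qquad \beta_n\in[0,1],\quad\sum_n\|e_n\|<\infty. \tag{3.1}$$

The cluster set of $\{x_n\}$ is denoted by $W$. For a gauge $r$, define

$$F_t^r=\{z\in C:\|G_tz\|\le r(t)\},\qquad D_t^r(x)=\min\{1,\operatorname{dist}(x,F_t^r)\},$$

with $D_t^r=1$ if $F_t^r$ is empty, and

$$\tau_r(n,m)=\sum_{k=n}^{m-1}\beta_kr(t_k).$$

A sequence of integer intervals $[n_i,m_i]$ is called *$r$-long* if $n_i\to\infty$ and $\tau_r(n_i,m_i)\to\infty$.

We begin with two propositions.

**Proposition 3.1** *Let $\{x_n\}$ be a bounded sequence satisfying* (3.1)*, and let $r$ be a gauge.*

(a) *The limit $\rho(r)=\lim_nD^r_{t_n}(x_n)$ exists, and $\lim_{t\to\infty}D_t^r(p)=\rho(r)$ for every $p\in W$. If $\rho(r)<1$, then for every $p\in W$ there is a definable curve $z(t)\in F_t^r$ whose limit is at distance $\rho(r)$ from $p$.*

(b) *If a definable curve $z(t)\in C$ converges to $z$, then, as $n\to\infty$ and uniformly in $m\ge n$,*

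$$\|x_m-z\|\le\|x_n-z\|+\sum_{k=n}^{m-1}\beta_k\|G_{t_k}z(t_k)\|+o(1).$$

(c) *If the intervals $[n_i,m_i]$ are $r$-long, then*

$$\liminf_{i\to\infty}\max_{n_i\le k\le m_i}\|x_k-x_{n_i}\|\ge\rho(r)/2 .$$

*Proof* (a) By Lemma 2.3(a), the nonexpansive mapping $U_n=I-\beta_nG_{t_n}$ maps $F^r_{t_n}$ into itself. Thus

$$D^r_{t_n}(x_{n+1})\le D^r_{t_n}(x_n)+\|e_n\|.$$

By Lemma 2.2, replacing $t_n$ with $t_{n+1}$ on the left introduces a summable error. Hence $\rho(r)$ exists.

For $p\in W$, the limit of $D_t^r(p)$ exists by (O2). Evaluating it along a subsequence with $x_{n_i}\to p$ shows that it equals $\rho(r)$. For the last assertion, select definably a point of $F_t^r$ nearest to $p$.

(b) Put $z_n=z(t_n)$, $w_n=G_{t_n}z_n/r(t_n)$ and $h_n=\beta_nr(t_n)$. Since the schedule is monotone, (O2) shows that $\varepsilon_n=\|e_n\|+\|z_{n+1}-z_n\|$ is summable. From $U_nz_n=z_n-h_nw_n$ we get

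$$\|x_{n+1}-z_n+h_nw_n\|\le\|x_n-z_n\|+\|e_n\|.$$

Convexity of the norm gives $\|a\|-\|a+hw\|\le h[a,-w]_\theta$ for $h\ge0$ and $\theta>0$. Therefore

$$\|x_{n+1}-z_{n+1}\|\le\|x_n-z_n\|+h_n[x_{n+1}-z_n,-w_n]_\theta+\varepsilon_n. \tag{3.2}$$

Now use $[a,-w]_\theta\le\|w\|$ and sum.

(c) Suppose the assertion fails. After passing to a subsequence, there are $p\in W$ and $0<\eta<\rho(r)/2$ such that $\|x_k-p\|\le\eta$ throughout the intervals. Fix $a\in(2\eta,\rho(r))$.

For large $t$, the solution of $z+G_tz/r(t)=p$ satisfies $\|z-p\|>a$. Indeed, otherwise $\|G_tz\|\le ar(t)\le r(t)$, so $D_t^r(p)\le a$, contrary to (a). By Lemma 2.3(b) and (O3), there are a gauge $r'\ge r$ and a definable curve $z(t)\in C$ with

$$G_tz(t)=r'(t)(p-z(t)),\qquad\|z(t)-p\|=a.$$

Apply (3.2) with this curve, the gauge $r'$ and $\theta=1$. For $n_i\le k<m_i$,

$$[x_{k+1}-z_k,-w_k]_1=\|x_{k+1}-p\|-\|x_{k+1}-z_k\|\le2\eta-a<0.$$

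Summation gives $0\le\eta+a-(a-2\eta)\tau_r(n_i,m_i)+o(1)$, which is impossible. $\square$

**Proposition 3.2** *If $\{x_n\}$ is bounded, satisfies* (3.1)*, and $\limsup\beta_n<1$, then $x_{n+1}-x_n\to0$.*

*Proof* This is clear if $\sum\beta_n<\infty$, so assume $\sum\beta_n=\infty$. By Lemma 2.3(a), and Lemma 2.2 applied to $\|G_tx\|$, the sequence $\|G_{t_n}x_n\|$ is nonincreasing up to summable errors. Let $a$ be its limit. Then also $\|x_n-Tx_n\|\to a$.

Fix $L>0$ and choose $m=m(n)$ with $L\le\sum_{k=n}^{m-1}\beta_k\le L+1$. Run the exact iteration for $T$ from $y_n=x_n$. Then

$$\|y_m-x_m\|\le\sum_{k=n}^{m-1}\bigl(\beta_k\|T_{t_k}x_k-Tx_k\|+\|e_k\|\bigr)\to0\quad\text{as }n\to\infty.$$

The products in Lemma 2.3(c) stay bounded away from zero. In the limit, that lemma gives $(1+L)a\le\sup_{j,k}\|Tx_j-x_k\|<\infty$. Since $L$ is arbitrary, $a=0$. $\square$

### 3.1 Convergence or rotation

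For a gauge $r$, let $\mathcal M_r$ be the set of all limits

$$\lim_{t\to\infty}\bigl(z(t),\,G_tz(t)/r(t)\bigr)\in X\times X,$$

where $z(t)$ ranges over the definable curves in $C$ for which this limit exists. By Lemma 2.3(b), $\mathcal M_r$ is accretive.

**Theorem 3.3** *Let $\{T_t\}$ be a tame family, let $\{t_n\}$ be a schedule, and let $\{x_n\}$ be a bounded sequence satisfying* (3.1)*. Assume that $\limsup\beta_n<1$ or, more generally, that $x_{n+1}-x_n\to0$. Then exactly one of the following statements holds.*

(a) *$\{x_n\}$ converges to a point $p$. In this case $\operatorname{dist}(p,F_t^r)\to0$ for every gauge $r$ with $\sum\beta_nr(t_n)=\infty$. In particular, $p\in F(T)$ if $\sum\beta_n=\infty$.*

(b) *There is a gauge $r$ such that $W\subset\overline{\operatorname{dom}\mathcal M_r}$ and $C\subset\operatorname{ran}(I+\lambda\mathcal M_r)$ for all $\lambda>0$. The semigroup $S$ associated with $\mathcal M_r$ maps $W$ isometrically onto itself, and no point of $W$ is fixed by every $S(s)$.*

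*Proof* Suppose $x_n\to p$ and $\sum\beta_nr(t_n)=\infty$. Then $r$-long intervals exist, and Proposition 3.1(c) gives $\rho(r)=0$. If $\sum\beta_n=\infty$, this applies to every constant gauge, so $Tp=p$. Statement (b) cannot hold when $W$ is a single point.

From now on, assume that $\{x_n\}$ does not converge. Fix $p_0\in W$ and put $\eta_*=\min\{1,\frac12\operatorname{diam}W\}$.

Step 1: *For $0<\eta<\eta_*$, the function*

$$\mu_\eta(t)=\min\{\|G_tz\|:z\in C,\ \|z-p_0\|\le\eta\}$$

*is a gauge, and*

$$\sum_n\beta_n\mu_\eta(t_n)=\infty,\qquad\rho(\mu_\eta)\le\eta\le\rho(\mu_\eta/2). \tag{3.3}$$

Choose a definable curve of minimizers, with limit $z$. If the series converged, Proposition 3.1(b) would give $\|q-z\|\le\|p_0-z\|\le\eta$ for all $q\in W$. This contradicts $2\eta<\operatorname{diam}W$. Hence the series diverges, and $\mu_\eta$ is eventually positive by (O2). The two inequalities follow from Proposition 3.1(a) at $p_0$.

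Step 2: *There is $\eta\in(0,\eta_*)$ such that $\mu_{\eta'}=O(\mu_\eta)$ for every $\eta'\in(0,\eta)$.*

Suppose not. A ratio of gauges that is unbounded at infinity tends to infinity, by (O2). We can therefore choose, in decreasing order, numbers $\eta_*>\eta_{d+1}>\dots>\eta_0>0$ such that

$$\mu_{\eta_{j+1}/8}=o(\mu_{\eta_j}),\qquad 0\le j\le d. \tag{3.4}$$

Fix $\delta>0$, and put $N_0=1$ and $N_j=\prod_{l=1}^j\lfloor\eta_l/(12\delta)\rfloor$. We prove the following assertion by induction on $j$.

$(P_j)$ If the intervals $[n_i,m_i]$ are $\mu_{\eta_j}$-long, then for all large $i$ the set $\{x_k:n_i\le k\le m_i\}$ contains $N_j$ points at mutual distances at least $\delta$.

The assertion $(P_0)$ is trivial. Assume $(P_j)$, and write $\eta=\eta_{j+1}$ and $r=\mu_{\eta/8}$. Let $[n_i,m_i]$ be $\mu_\eta$-long. Arguing by subsequences, we may assume that $x_{n_i}\to q\in W$.

By (3.3) and Proposition 3.1(a), some definable curve $z(t)\in F_t^r$ has a limit $z$ with $\|z-q\|\le\eta/8$. Put $\phi_k=\|x_k-z\|$. For large $i$ we have $\phi_{n_i}<\eta/6$. On the other hand, Proposition 3.1(c), applied to $\mu_\eta/2$, gives

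$$\max_{n_i\le k\le m_i}\phi_k\ge\frac\eta2-\frac\eta8-o(1)>\frac\eta3 .$$

Inside $[\eta/6,\eta/3]$, choose $\lfloor\eta/(12\delta)\rfloor$ closed bands of length $\delta$, separated by gaps of length $\delta$. Consider one band. Take the first index of $[n_i,m_i]$ at which $\phi_k$ is above the band, and the last earlier index at which it is below. Since $\phi_{k+1}-\phi_k\to0$, the indices strictly between these two form an interval $[n_i',m_i']$ on which $\phi_k$ stays in the band, and

$$\phi_{m_i'}-\phi_{n_i'}\ge\delta-o(1).$$

Proposition 3.1(b) now gives $\tau_r(n_i',m_i')\ge\delta-o(1)$. By (3.4), the intervals $[n_i',m_i']$ are therefore $\mu_{\eta_j}$-long. By $(P_j)$, each band contributes $N_j$ points at mutual distances at least $\delta$. Points belonging to different bands are also at least $\delta$ apart. This proves $(P_{j+1})$.

By (3.3), $\mu_{\eta_{d+1}}$-long intervals exist. Thus there is $c>0$ such that, for all small $\delta$, the set $\{x_n:n\in\mathbb N\}$ contains at least $c\delta^{-d-1}$ points at mutual distances at least $\delta$. A bounded subset of $\mathbb R^d$ contains only $O(\delta^{-d})$ such points. This contradiction completes Step 2.

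Take $\eta$ from Step 2 and put $r=\mu_\eta/2$ and $h_n=\beta_nr(t_n)$. By (3.3),

$$\rho(r)>0,\qquad\lim_{c\to\infty}\rho(cr)=0,\qquad\sum_nh_n=\infty. \tag{3.5}$$

Since $\rho(r)>0$, we have $x_n\notin F^r_{t_n}$ for large $n$. Consequently

$$h_n\le\beta_n\|G_{t_n}x_n\|\le\|x_{n+1}-x_n\|+\|e_n\|\to0 .$$

Step 3: *$W\subset\overline{\operatorname{dom}\mathcal M_r}$ and $C\subset\operatorname{ran}(I+\lambda\mathcal M_r)$.*

If a bounded definable curve lies in $F_t^{cr}$, then its limit belongs to $\operatorname{dom}\mathcal M_r$, by (O2). The first inclusion thus follows from (3.5) and Proposition 3.1(a).

Fix one such curve $z(t)$. Given $p\in C$ and $\lambda>0$, let $y(t)\in C$ solve $y+\lambda G_ty/r(t)=p$. By accretivity,

$$\|y(t)-z(t)\|\le\|p-z(t)-\lambda G_tz(t)/r(t)\|.$$

Hence the definable curve $y(t)$ is bounded. Its limit $y$ satisfies $(y,(p-y)/\lambda)\in\mathcal M_r$. This proves the second inclusion, and Lemma 2.4 provides the semigroup $S$.

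Step 4: *$S(s)W=W$ for all $s\ge0$.*

Whenever $\rho(cr)<1$, we have

$$\limsup_{n\to\infty}\ \sup_{m\ge n}\bigl(\|x_m-x_n\|-c\,\tau_r(n,m)\bigr)\le2\rho(cr). \tag{3.6}$$

To see this, pass to a subsequence along which $x_n\to q$. Then apply Proposition 3.1(b) to the curve in $F_t^{cr}$ that Proposition 3.1(a) provides for $q$.

Put $s_n=\sum_{k<n}h_k$ and $n(s)=\max\{n:s_n\le s\}$. Given $p=\lim_ix_{n_i}\in W$, define

$$u_i(s)=x_{n(s_{n_i}+s)}.$$

By (3.5), (3.6) and $h_n\to0$, these functions are asymptotically equicontinuous on bounded intervals, and $u_i(0)\to p$. By the Arzelà-Ascoli argument, a subsequence converges locally uniformly to a continuous curve $u:\mathbb R\to W$ with $u(0)=p$.

Let $(z,w)\in\mathcal M_r$. For a curve defining $(z,w)$, sum (3.2) over $n(s_{n_i}+a)\le n<n(s_{n_i}+b)$. Since $h_n\to0$ and $x_{n+1}-x_n\to0$, the sums converge to an integral, and we obtain

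$$\|u(b)-z\|-\|u(a)-z\|\le\int_a^b[u(s)-z,-w]_\theta\,ds .$$

Letting $\theta\downarrow0$ gives (2.1) for all real $a\le b$. By Lemma 2.4, $u(a+s)=S(s)u(a)$ for $s\ge0$. In particular, $S(s)p=u(s)\in W$ and $p=S(s)u(-s)$. Thus $S(s)$ maps the compact set $W$ onto itself, and so it is an isometry of $W$.

Step 5: *There is no rest point in $W$.*

Suppose that $p\in W$ and $S(s)p=p$ for all $s$. Choose $(z,w)\in\mathcal M_r$ with $z+w=p$. Then (2.1) gives $0\le[w,-w]=-\|w\|$. Hence $(p,0)\in\mathcal M_r$. A curve defining this pair tends to $p$ and eventually lies in $F_t^r$. So $\rho(r)=0$, contrary to (3.5). $\square$

### 3.2 Polyhedral and strictly convex norms

**Theorem 3.4** *Let the norm be polyhedral, and let $\{x_n\}$ be a bounded sequence satisfying* (3.1) *for a tame family and a schedule.*

(a) *If $\limsup\beta_n<1$ or, more generally, $x_{n+1}-x_n\to0$, then $\{x_n\}$ converges.*

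(b) *If $\beta_n\equiv1$, then $\{x_{kN+j}\}_k$ converges for each $j$, where $N$ depends only on the norm.*

*Proof* Let $N$ be as in Lemma 2.5(a).

(a) In case (b) of Theorem 3.3 we would have $S(s)=S(s/N)^N=I$ on $W$ for all $s$, which is impossible.

(b) Here $x_{n+1}-Tx_n\to0$, so $TW=W$. Therefore $T^N=I$ on $W$, and $x_{n+N}-x_n\to0$. Moreover,

$$\|x_{n+N}-T_{t_n}^Nx_n\|\le\sum_{k=n}^{n+N-1}\bigl(\|T_{t_k}x_k-T_{t_n}x_k\|+\|e_k\|\bigr).$$

The right side is summable in $n$, by Lemma 2.2 applied to the coordinates of $T_t$. Thus $\{x_{kN+j}\}_k$ satisfies (3.1) for the tame family $\{T_t^N\}$, and (a) applies. $\square$

In strictly convex spaces the flow of Theorem 3.3 is linear. The argument goes back to Edelstein [24].

**Lemma 3.5** *In case* (b) *of Theorem* 3.3*, each $S(s)|_W$ extends to a nonexpansive self-mapping of $C$. If $X$ is strictly convex, there are a point $c\in\operatorname{conv}W$ and a linear operator $B\ne0$ on $E=\operatorname{span}(W-W)$ such that all $e^{sB}$ are isometries and*

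$$S(s)p=c+e^{sB}(p-c),\qquad p\in W,\ s\ge0 .$$

*Proof* Put $D=\overline{\operatorname{dom}\mathcal M_r}$. The resolvents $(I+\lambda\mathcal M_r)^{-1}:C\to D$ are nonexpansive and tend to the identity on $D$ as $\lambda\to0$. Along a subsequence they converge to a nonexpansive retraction $R:C\to D$. Then $U=S(s)R$ is the required extension.

Let $X$ be strictly convex. Since $U$ is an isometry of the compact set $W$, there are $k_i\ge1$ with $U^{k_i}\to I$ on $W$. We may assume that $U^{k_i}$ converges on $C$. Its limit is nonexpansive, so it has a convex fixed point set, which contains $\operatorname{conv}W$. For $x,y\in\operatorname{conv}W$ we obtain

$$\|x-y\|=\lim_i\|U^{k_i}x-U^{k_i}y\|\le\|Ux-Uy\|.$$

Thus $U$ is isometric on $\operatorname{conv}W$, and hence affine there by strict convexity.

Consequently the mappings $S(s)|_W$ extend uniquely to a continuous semigroup of affine isometries of the affine hull of $W$. These preserve $\operatorname{conv}W$ and so fix its centroid $c$. This gives the stated formula. Finally, $B\neq0$ because $W$ has no rest point. $\square$

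**Theorem 3.6** *Let $X$ be strictly convex. Consider all bounded sequences satisfying* (3.1) *with $\limsup\beta_n<1$, for all tame families and schedules.*

(a) *They all converge, for every choice of $C$, if and only if $X$ contains no Euclidean plane.*

(b) *They all converge for $C=X$ if and only if $X$ contains no 1-complemented Euclidean plane.*

*Proof* Suppose that one such sequence diverges, and apply Lemma 3.5. The group $e^{sB}$ is bounded and nontrivial, so $B$ has a pair of nonzero imaginary eigenvalues. On a corresponding invariant plane the group acts, in suitable coordinates, by all rotations. The norm on that plane is therefore Euclidean.

Suppose in addition that $C=X$ and that no Euclidean plane is 1-complemented. Fix $p\in W$. By Lemmas 3.5 and 2.5(b), for every $s>0$ there is $k\ge1$ with $S(ks)p=p$. But a nonconstant continuous orbit has at most countably many periods. This is a contradiction.

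Conversely, on a Euclidean plane use the rotations of Example 4.2. If the plane is 1-complemented, precede these rotations by a norm-one projection onto it. $\square$

For $1<p<\infty$, the 1-complemented subspaces of $\ell_p^d$ are isometric to spaces $\ell_p^k$ [25]. Theorems 3.4 and 3.6 thus give the following.

**Corollary 3.7** *Let $C=X=\ell_p^d$, with $d\ge2$ and $1\le p\le\infty$. All bounded sequences* (3.1) *with $\limsup\beta_n<1$ converge, for all tame families and schedules, if and only if $p\ne2$.*

### 3.3 The split feasibility problem

In the rest of Section 3 the norms are Euclidean. We identify a property of projection algorithms that excludes rotation. For triples $\mathbf x=(x_1,x_2,x_3)$ and $\mathbf v=(v_1,v_2,v_3)$, with indices modulo 3, put

$$(\mathbf x,\mathbf v)=\sum_{i=1}^3\langle x_{i+1}-x_i,v_{i+1}-v_i\rangle,\qquad|\mathbf x|^2=(\mathbf x,\mathbf x),$$

$$\omega(\mathbf x,\mathbf v)=\langle x_1-x_3,v_2-v_3\rangle-\langle x_2-x_3,v_1-v_3\rangle .$$

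Note that $|\omega(\mathbf x,\mathbf v)|\le|\mathbf x||\mathbf v|$.

**Definition 3.8** Let $\sigma>0$. A mapping $T:\mathbb R^d\to\mathbb R^d$ is *$\sigma$-sectorial* if every triple $\mathbf x$ satisfies, with $\mathbf v=\mathbf x-T\mathbf x$,

$$|\mathbf v|^2+|\omega(\mathbf x,\mathbf v)|\le\sigma\bigl(|\mathbf x|^2-|T\mathbf x|^2\bigr)=\sigma\bigl(2(\mathbf x,\mathbf v)-|\mathbf v|^2\bigr). \tag{3.7}$$

This is a variant of angle-boundedness [26], arranged to be stable under composition. Taking $x_2=x_3$ shows that both $T$ and $I-(1+1/\sigma)(I-T)$ are nonexpansive.

**Lemma 3.9** (a) *If $\varphi$ is convex and $\nabla\varphi$ is $\ell$-Lipschitz with $\ell<2$, then $I-\nabla\varphi$ is $\frac{1+\ell}{2-\ell}$-sectorial. In particular, projections onto closed convex sets and proximal mappings are $2$-sectorial.*

(b) *A $\kappa$-contraction is $6/(1-\kappa^2)$-sectorial.*

(c) *A convex combination of $\sigma$-sectorial mappings is $\sigma$-sectorial. A composition of two such mappings is $3\sigma$-sectorial.*

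*Proof* (a) The Baillon-Haddad theorem [26] gives $|\mathbf v|^2\le\ell(\mathbf x,\mathbf v)$. By cyclic monotonicity, the two numbers $c_\pm=\sum_i\langle v_i,x_i-x_{i\pm1}\rangle$ are nonnegative. Their sum is $(\mathbf x,\mathbf v)$ and their difference is $\omega(\mathbf x,\mathbf v)$. Hence $|\omega(\mathbf x,\mathbf v)|\le(\mathbf x,\mathbf v)$, and (3.7) follows. For a proximal mapping, take $\varphi$ to be the Moreau envelope and $\ell=1$.

(b) Use $|\mathbf v|\le2|\mathbf x|$ and $|T\mathbf x|\le\kappa|\mathbf x|$.

(c) The left side of (3.7) is convex in $T$, and the right side is concave. For a composition $T_2T_1$, put $\mathbf y=T_1\mathbf x$, $\mathbf v_1=\mathbf x-\mathbf y$ and $\mathbf v_2=\mathbf y-T_2\mathbf y$. Then

$$\omega(\mathbf x,\mathbf v_1+\mathbf v_2)=\omega(\mathbf x,\mathbf v_1)+\omega(\mathbf y,\mathbf v_2)+\omega(\mathbf v_1,\mathbf v_2),$$

$$|\mathbf v_1+\mathbf v_2|^2+|\omega(\mathbf v_1,\mathbf v_2)|\le3\bigl(|\mathbf v_1|^2+|\mathbf v_2|^2\bigr).$$

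Add the inequalities (3.7) for $T_1$ at $\mathbf x$ and for $T_2$ at $\mathbf y$. $\square$

**Theorem 3.10** *Let $\{V_t\}$ and $\{f_t\}$ be tame families of $\sigma$-sectorial mappings of $\mathbb R^d$, with limits $V$ and $f$. Let $K$ be a definable closed convex set containing the range of $V$, and let $\alpha(t)\in[0,1]$ be definable with $\alpha(t)\to0$. For a schedule $\{t_n\}$, arbitrary $\beta_n\in[0,1]$ and $\sum\|e_n\|<\infty$, let*

$$x_{n+1}=(1-\beta_n)x_n+\beta_nP_K\bigl[\alpha(t_n)f_{t_n}x_n+(1-\alpha(t_n))V_{t_n}x_n\bigr]+e_n. \tag{3.8}$$

(a) *The sequence $\{x_n\}$ is bounded if $K$ is bounded, or if $F(V)$ is nonempty and bounded.*

(b) *If $\{x_n\}$ is bounded, it converges to a point $p$. If also $\sum\beta_n=\infty$, then $p\in F(V)$.*

(c) *If, in addition, $\sum\beta_n\alpha(t_n)=\infty$ and $\|V_tq-q\|=o(\alpha(t))$ for each $q\in F(V)$, then $p=P_{F(V)}fp$.*

*Proof* The mappings $T_t=P_K[\alpha(t)f_t+(1-\alpha(t))V_t]$ form a tame family with limit $V$. By Lemma 3.9, after enlarging $\sigma$ they are all $\sigma$-sectorial.

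(a) The first case is clear. In the second, take $q\in F(V)$ and $R$ such that $F(V)$ lies in the open ball of radius $R$ about $q$. By (3.7), $\|Vx-q\|<\|x-q\|$ whenever $Vx\ne x$. Thus $V$ maps the closed ball into its interior, and so does $T_t$ for large $t$. Comparing a point outside the ball with its radial projection gives

$$\|T_tx-q\|\le\max\{R,\|x-q\|\}\quad\text{for all }x.$$

Boundedness follows.

(b) The sequence satisfies (3.1) for the tame family $I-(1+1/\sigma)G_t$, with relaxation parameters $\beta_n\sigma/(1+\sigma)$. By Proposition 3.2, $x_{n+1}-x_n\to0$. So Theorem 3.3 applies to $\{T_t\}$, with $C=\mathbb R^d$. Suppose that its case (b) holds, and take $c$ and $B$ from Lemma 3.5. The operator $B$ is skew-symmetric.

Let $x\in W$ and $v=-B(x-c)$. We claim that $(x,v)\in\mathcal M_r$. Choose $(z,w)\in\mathcal M_r$ with $z+w=x+v$. If $z\ne x$, differentiating (2.1) at $s=0$ along $S(s)x$ gives

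$$0\le\langle x-z,v-w\rangle=-\|x-z\|^2,$$

which is absurd. So $(z,w)=(x,v)$, as claimed.

By (3.7), $|\omega(\mathbf x,G_t\mathbf x)|\le2\sigma(\mathbf x,G_t\mathbf x)$. Dividing by $r(t)$ and passing to the limit along three definable curves, we get

$$|\omega(\mathbf x,\mathbf v)|\le2\sigma(\mathbf x,\mathbf v)\quad\text{whenever }(x_i,v_i)\in\mathcal M_r,\ i=1,2,3.$$

Take any triple in $W$ and $v_i=-B(x_i-c)$. The right side vanishes, while $\omega(\mathbf x,\mathbf v)=2\langle B(x_1-x_3),x_2-x_3\rangle$. Hence $B=0$ on $\operatorname{span}(W-W)$, a contradiction. Therefore case (a) of Theorem 3.3 holds.

(c) Fix $\varepsilon>0$. Theorem 3.3(a), applied to the gauge $\varepsilon\alpha$, gives points $z=z(t)\to p$ with $\|z-T_tz\|\le\varepsilon\alpha(t)$. Let $q\in F(V)$ with $q\ne p$, and put $y=V_tz$. Then $y\to p$ and $\|y-q\|\le\|z-q\|+o(\alpha)$. Since $q\in K$,

$$\begin{aligned}\|z-q\|-\varepsilon\alpha&\le\|y-q+\alpha(f_tz-y)\|\\&\le\|z-q\|+\alpha\frac{\langle fp-p,p-q\rangle}{\|p-q\|}+o(\alpha).\end{aligned}$$

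Divide by $\alpha$, let $t\to\infty$, and then let $\varepsilon\to0$. We obtain $\langle fp-p,q-p\rangle\le0$ for all $q\in F(V)$, which is the assertion. $\square$

For $f=0$, part (c) identifies the minimum norm fixed point. For $f=I-\nabla\varphi$ as in Lemma 3.9(a), it identifies a minimizer of $\varphi$ over $F(V)$, even if that minimizer is not unique. When $V_t$ and $f_t$ do not depend on $t$, every nonincreasing null sequence $\alpha_n\in(0,1]$ is covered: take $\alpha(t)=1/t$ and $t_n=1/\alpha_n$.

We call $\{C_t\}$ a *definable perturbation* of $C$ if it is a definable family of nonempty closed convex sets and $P_{C_t}\to P_C$ pointwise.

**Corollary 3.11** *Consider the SFP* (1.1) *in finite dimensions. Let $C_t$, $Q_t$ be definable perturbations of $C$, $Q$, let $A_t\to A$ be definable matrices, and let $0<\gamma<2/\|A\|^2$. Put*

$$V_t=P_{C_t}\bigl(I-\gamma A_t^*(I-P_{Q_t})A_t\bigr).$$

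*Let $K=C$ or $K=\mathbb R^d$, and let the remaining data be as in Theorem* 3.10*, with $\sum\beta_n=\infty$. Then every bounded sequence* (3.8) *converges to a minimizer of $\operatorname{dist}(Ax,Q)$ over $C$. This limit solves the SFP whenever the SFP is consistent. Boundedness is automatic if the set of minimizers is nonempty and bounded.*

*Proof* The function $\frac\gamma2\operatorname{dist}^2(A_tx,Q_t)$ is convex, and its gradient is $\gamma\|A_t\|^2$-Lipschitz. By Lemma 3.9, the mappings $V_t$ are sectorial with a common constant for large $t$. The fixed points of their limit are the stated minimizers. Apply Theorem 3.10. $\square$

The choice $K=\mathbb R^d$, $\alpha=0$ gives algorithm (1.2), and $K=C$ gives (1.3). A contraction $f_t$ defined only on $C$ may be replaced by $f_tP_C$.

### 3.4 The multiple-sets split feasibility problem

The constrained multiple-sets problem asks for

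$$x\in\Omega\cap\bigcap_{i=1}^kC_i\quad\text{with}\quad A_jx\in Q_j,\quad j=1,\dots,l, \tag{3.9}$$

where all sets are nonempty, closed and convex. Let $\Omega_t$, $C_{i,t}$, $Q_{j,t}$ be definable perturbations of these sets. For positive weights $a_i$, $b_j$, put

$$\psi_t(x)=\frac12\sum_ia_i\operatorname{dist}^2(x,C_{i,t})+\frac12\sum_jb_j\operatorname{dist}^2(A_jx,Q_{j,t}).$$

**Corollary 3.12** *In finite dimensions, let $V_t$ be one of the following:*

(a) *the mapping $P_{\Omega_t}(I-\gamma\nabla\psi_t)$, where $0<\gamma<2/(\sum_ia_i+\sum_jb_j\|A_j\|^2)$;*

(b) *the composition, in a fixed order, of all the mappings $P_{\Omega_t}$, $P_{C_{i,t}}$ and $I-\gamma_jA_j^*(I-P_{Q_{j,t}})A_j$, where $0<\gamma_j<2/\|A_j\|^2$.*

*Let the remaining data be as in Theorem* 3.10*. Then every bounded sequence* (3.8) *converges. If $\sum\beta_n=\infty$ and* (3.9) *is consistent, the limit solves* (3.9)*.*

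*Proof* By Lemma 3.9, Theorem 3.10 applies. In case (a), $F(V)$ is the set of minimizers of $\lim_t\psi_t$ over $\Omega$. In case (b), the fixed point set of a composition of averaged mappings is the intersection of their fixed point sets, provided this intersection is nonempty. In both cases $F(V)$ is the solution set when (3.9) is consistent. $\square$

## 4 Examples

The first example illustrates Theorem 3.4. The others show that rotation occurs and that definability and monotonicity are both needed.

**Example 4.1** Let $P(t)$ be a definable family of stochastic matrices whose limit has positive diagonal. Then, for some $\beta<1$ and all large $t$, we can write $P(t)=(1-\beta)I+\beta\widetilde P(t)$ with $\widetilde P(t)$ stochastic. Theorem 3.4 in $\ell_1^d$ shows that $\pi P(t_1)\cdots P(t_n)$ converges for every initial law $\pi$ and every schedule. This covers lazy annealing chains with off-diagonal entries $q_{ij}e^{-tv_{ij}}$, $v_{ij}\ge0$, under any monotone cooling to zero. Neither irreducibility nor reversibility is required.

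The same theorem in $\ell_\infty^d$ applies to bounded iterates of the undiscounted softened Bellman operators

$$(T_tx)_i=\frac1t\log\sum_a\exp\Bigl(t\bigl(c_{ia}+\textstyle\sum_jp^a_{ij}x_j\bigr)\Bigr),$$

where the sum runs over finitely many actions $a$ and each matrix $(p^a_{ij})$ is stochastic.

**Example 4.2** Identify the Euclidean plane with $\mathbb C$ and let $T_tx=\frac{t+i}{t-i}x$. This is a semialgebraic family of rotations tending to the identity. With $t_n=n$ and $\beta_n=1/2$, we get

$$x_{n+1}=\frac{n}{n-i}\,x_n .$$

If $x_1\ne0$, the moduli tend to a positive limit, while the arguments increase by $\arctan(1/n)$. The cluster set is a circle.

The mapping $T_t$ is the product of the reflections in the lines $\mathbb R$ and $\mathbb R(t+i)$. So the Douglas-Rachford method can have bounded divergent iterates under a definable perturbation of the sets, in contrast to the CQ method.

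**Example 4.3** Definability cannot be replaced by smoothness. On $\mathbb R$, let $T_tx=x+t^{-1}\cos\log t$, $t_n=n$ and $\beta_n=1/2$. Then $x_n=\frac12\sin\log n+c+o(1)$ for some constant $c$. This sequence is bounded and divergent.

**Example 4.4** Monotonicity of $\{t_n\}$ cannot be dropped, even for sectorial mappings. In $\mathbb R^2$, let $u=(1,0)$, $L_t=\mathbb R(t,1)$, $\beta_n=1$ and

$$T_tx=P_{L_t}\bigl[t^{-3}u+(1-t^{-3})x\bigr].$$

This family is tame and uniformly sectorial, and it preserves the unit disc. If $t$ is held fixed, the iterates approach $P_{L_t}u$. If the parameter alternates between $t$ and $2t$, then after the first step

$$\|x_{n+1}\|\le t^{-3}+(\cos\theta_t)\|x_n\|,$$

where $\theta_t\sim1/(2t)$ is the angle between $L_t$ and $L_{2t}$. The iterates then eventually have norm $O(1/t)$. Sufficiently long blocks of these two kinds, taken alternately with $t\to\infty$, produce a bounded sequence having both $u$ and $0$ as cluster points.
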